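# The proximal average for saddle functions on Banach spaces and the exact range of its symmetry properties

Claude

*Autonomous unpublished manuscript*

**Abstract**

The proximal average of two or more proper and closed saddle functions is extended to a product $X\times Y$ of Banach spaces. The quadratic terms are replaced by a kernel, which may be any proper and closed saddle function. The average is well-defined up to closure for all collections of functions if and only if both parents of the kernel are finite and at least one of $X,Y$ is reflexive. It is then self-dual with respect to partial and saddle conjugacy, the kernel being conjugated along with the functions. For kernels with finite parents on arbitrary Banach spaces, the gap between an upper and a lower average is computed exactly. When neither space is reflexive, one proper and closed saddle function, averaged with zero, has a minimax gap at every point for every such kernel. Its subdifferential is empty everywhere.

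## 1 Introduction

The proximal average combines finitely many proper, lower semicontinuous (lsc), convex functions into another such function, and it commutes with convex conjugacy. It goes back to [5], and its basic theory is in [4]. Bauschke and Wang [6] allowed kernels other than the quadratic and treated reflexive Banach spaces; see [16] for more than two functions. In Hilbert spaces there are versions for monotone operators [3], for compositions with linear operators [8], and for infinite families [7].

Goebel [9] carried the average over to saddle functions on $\mathbb R^m\times\mathbb R^n$, using the extremal convolution of McLinden [15]. The infimum in the definition then becomes a minimax problem, which can be read as an inf-sup or as a sup-inf. Goebel proved that the two readings give one equivalence class, and that the resulting average commutes with partial conjugacy and with saddle conjugacy.

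This paper determines the Banach spaces $X,Y$ and the proper and closed kernels for which these results hold for all collections of proper and closed saddle functions. The condition on the kernel is that both of its parents be finite, which extends [9] even in finite dimensions. For such kernels there are three cases.

- If both spaces are reflexive, the results hold in their original form.
- If exactly one is reflexive, they hold after closures are taken, and the closures cannot be omitted.
- If neither is reflexive, they fail, even for Lipschitz functions and even after closure.

An exact formula for the gap applies in all three cases. For the quadratic kernel, it identifies the largest family of saddle functions that contains the continuous linear ones and on which the results hold up to closure.

The closest earlier work in infinite dimensions is the following. Moreau–Yosida approximates of saddle functions were related to partial conjugacy in [2]. In certain nonreflexive spaces, the proximal average of a Fitzpatrick function and its conjugate need not be autoconjugate [1, Example 4.12]. The defect used below measures the failure of a condition of Marques Alves and Svaiter [13]. Finally, Rockafellar [19] proved that the monotone operator of a proper and closed saddle function is maximal when one of the two Banach spaces is reflexive; see also [11], [21]. The counterexample built here has no subgradients, so it also proves the converse of Rockafellar's theorem.

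## 2 Background

### 2.1 Proximal average for convex functions

A *pair* $(E,E')$ consists of two real Banach spaces, one of which is the dual of the other. Both orders are allowed because conjugate functions have to be averaged too. Products of pairs are in duality, but need not be pairs.

For spaces $E,E'$ in duality and $\psi:E\to[-\infty,\infty]$, let $\psi^*$ be the conjugate on $E'$, and put
$$\operatorname{cl}\psi=\psi^{**}\ \text{ on }E,\qquad \psi^\circ(p)=\psi^*(-p).$$
The proper functions with $\psi=\operatorname{cl}\psi$ form the set $\Gamma(E)$. A finite member of $\Gamma(E)$ is norm continuous, being convex and norm lsc on a Banach space. The conjugate of $\psi$ on the whole Banach dual $E^*$ is written $\psi^\sharp$; it extends $\psi^*$. We write $j=\frac12\|\cdot\|^2$, and $\delta_S$ for the indicator function of $S$.

Fix $r\ge2$ and weights $\lambda_1,\dots,\lambda_r>0$ with $\sum\lambda_i=1$. Let
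$$E_0=\Big\{u\in E^r \;\Big|\; \sum\lambda_iu_i=0\Big\},\qquad \langle u,t\rangle=\sum\lambda_i\langle u_i,t_i\rangle .$$
Since $E^r$ is the direct sum of $E_0$ and the diagonal, this pairing identifies the dual of $E_0$ with $(E^*)_0$, up to an equivalent norm. The average of $\boldsymbol\psi=(\psi_1,\dots,\psi_r)$ with a kernel $\beta:E_0\to\mathbb R$ is
$$\mathcal P_\beta(\boldsymbol\psi)(x)=\inf_{u\in E_0}\Big\{\sum\lambda_i\psi_i(x+u_i)+\beta(u)\Big\}.\tag{1}$$
In a Hilbert space, $\beta(u)=\mu^{-1}\sum\lambda_ij(u_i)$ gives the proximal average of [4]. The next lemma is the usual consequence of Fenchel duality; compare [4], [6].

**Lemma 2.1** *Let $E,E'$ be Banach spaces in duality, let $\psi_i\in\Gamma(E)$, and let $\beta\in\Gamma(E_0)$ and $\beta^*$ be finite. Then, for all $\omega\in E^*$,*
$$\mathcal P_\beta(\boldsymbol\psi)^\sharp(\omega)=\inf_{e\in(E^*)_0}\Big\{\sum\lambda_i\psi_i^\sharp(\omega+e_i)+\beta^\sharp(-e)\Big\}.\tag{2}$$
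*If $(E,E')$ is a pair, then $\operatorname{cl}\mathcal P_\beta(\boldsymbol\psi)=\mathcal P_{\beta^\circ}(\boldsymbol\psi^*)^*$.*

**Proof.** On $E^r$, let $F(\mathbf x)=\sum\lambda_i\psi_i(x_i)$ and $G(\mathbf x)=\beta((x_i-\bar x)_i)$, where $\bar x=\sum\lambda_ix_i$. The left side of (2) is $(F+G)^\sharp(\omega,\dots,\omega)$. As $G$ is finite and continuous, $(F+G)^\sharp$ is the inf-convolution of $F^\sharp$ and $G^\sharp$ by [17]. Also, $G^\sharp$ equals $\beta^\sharp$ on $(E^*)_0$ and $\infty$ elsewhere. This gives (2).

If $E'=E^*$, the last claim follows by conjugating (2). If $E=(E')^*$, then (2) applied on $E'$ gives $\mathcal P_{\beta^\circ}(\boldsymbol\psi^*)^*=\mathcal P_\beta(\boldsymbol\psi)$, and this function is therefore closed. □

### 2.2 Saddle functions

Let $(X,X')$ and $(Y,Y')$ be pairs. The *standard setting* is the case $X'=X^*$, $Y'=Y^*$. Put
$$Z=X\times Y',\qquad W=X'\times Y,\qquad \langle(x,q),(p,y)\rangle=\langle p,x\rangle+\langle q,y\rangle.$$
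Each of $Z,W$ embeds isomorphically in the dual of the other, and so does each of $Z_0,W_0$.

A *saddle function* $h:X\times Y\to[-\infty,\infty]$ is convex in $x$ and concave in $y$. Its partial closures are $\operatorname{cl}_xh(\cdot,y)=\operatorname{cl}(h(\cdot,y))$ and $\operatorname{cl}_yh(x,\cdot)=-\operatorname{cl}(-h(x,\cdot))$. Its *convex parent* on $Z$ and *concave parent* on $W$ are
$$f(x,q)=\sup_y\{h(x,y)+\langle q,y\rangle\},\qquad g(p,y)=\inf_x\{h(x,y)-\langle p,x\rangle\}.\tag{3}$$
One calls $h$ *proper and closed* when $f\in\Gamma(Z)$ and $g=-f^*$. The saddle functions with these same parents form the *equivalence class* $[h]$.

We recall some facts from [18], [20]. Every $f\in\Gamma(Z)$ is the convex parent of exactly one class. That class consists of the saddle functions lying between
$$\underline h(x,y)=\sup_p\{\langle p,x\rangle-f^*(p,y)\}\quad\text{and}\quad\overline h(x,y)=\inf_q\{f(x,q)-\langle q,y\rangle\},\tag{4}$$
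and each member $h$ satisfies $\operatorname{cl}_xh=\underline h$ and $\operatorname{cl}_yh=\overline h$. In the standard setting, a finite and separately continuous saddle function is proper and closed, and is alone in its class.

The *domain* of $[h]$ is $C\times D$, where $C$ is the projection of $\operatorname{dom}f$ on $X$ and $D$ is the projection of $\operatorname{dom}f^*$ on $Y$. Thus $h<\infty$ on $C\times Y$ and $h>-\infty$ on $X\times D$. The *saddle conjugate* $[h^*]$ is the class on $X'\times Y'$ with convex parent $(p,y)\mapsto f^*(p,-y)$.

One writes $(p,-q)\in\partial h(x,y)$ if $p$ is a subgradient of $h(\cdot,y)$ at $x$ and $-q$ is a supergradient of $h(x,\cdot)$ at $y$. By (3), this forces $f(x,q)+f^*(p,y)=\langle p,x\rangle+\langle q,y\rangle$.

If $(E,E')$ is a pair, then so is $((E')^*,E^*)$, since it is either $(E^{**},E^*)$ or $(E,E^*)$. Hence the pairing of $Z$ with $W$ extends to a pairing of $W^*$ with $Z^*$. In the standard setting these spaces are $X^{**}\times Y^*$ and $X^*\times Y^{**}$. For $f\in\Gamma(Z)$, $\zeta\in W^*$ and $\omega\in Z^*$, let
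$$\gamma_f(\zeta,\omega)=\langle\zeta,\omega\rangle-f^\sharp(\omega)-(f^*)^\sharp(\zeta),\qquad \operatorname{def}f=\sup\gamma_f.\tag{5}$$
We call $\operatorname{def}f$ the *defect* of $f$, and of the class $[h]$. Restricting $\gamma_f$ to $Z\times W$ shows that $\operatorname{def}f\ge0$. The defect vanishes in two basic cases.

(i) *$X$ or $Y$ is reflexive.* Then $Z=W^*$ or $W=Z^*$, so $(f^*)^\sharp=f$ or $f^\sharp=f^*$. In either case $\gamma_f\le0$ is the Fenchel–Young inequality.

(ii) *$f$ is the sum of a function of $x$ and a function of $q$.* The same argument applies in each of the two pairs.

These definitions and facts apply equally to functions on $Z_0$.

In the standard setting, $\operatorname{def}f=0$ is the condition of [13] for the function $f(x,q)+f^*(p,y)$, which represents the monotone operator of $h$. It amounts to that operator being maximal and of Gossez type (D); see [13], [14]. This interpretation is not used in the proofs.

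## 3 Proximal average for saddle functions

In this section, $\mathbf h=([h_1],\dots,[h_r])$ is a collection of classes of proper and closed saddle functions on $X\times Y$, with convex parents $\mathbf f=(f_1,\dots,f_r)$ and domains $C_i\times D_i$. A *kernel* is any class $[k]$ of proper and closed saddle functions on $X_0\times Y_0$. Its convex parent is $\kappa$ and its domain is $C_0\times D_0$.

### 3.1 Definition and main results

Given representatives $h_i$ and $k$, let
$$K(x,y;u,v)=\sum\lambda_ih_i(x+u_i,y+v_i)+k(u,v).\tag{6}$$
Let $U(x)$ be the set of $u\in C_0$ with $x+u_i\in C_i$ for all $i$, and let $V(y)$ be the set of $v\in D_0$ with $y+v_i\in D_i$ for all $i$. Define
$$H^+(x,y)=\inf_{u\in U(x)}\sup_{v\in Y_0}K(x,y;u,v),\qquad H^-(x,y)=\sup_{v\in V(y)}\inf_{u\in X_0}K(x,y;u,v).\tag{7}$$
No sum $\infty-\infty$ occurs here. Both functions are saddle functions, and $H^-\le H^+$.

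The proximal average is *well-defined* if the functions $H^\pm$, for all choices of representatives, lie in one class of proper and closed saddle functions. It is *well-defined up to closure* if this is true of the functions $\operatorname{cl}_x\operatorname{cl}_yH^\pm$ and $\operatorname{cl}_y\operatorname{cl}_xH^\pm$. In either case the class is denoted by $[\mathcal P^{\cup\cap}_k(\mathbf h)]$.

The *quadratic kernel* with parameters $\mu,\eta>0$ is
$$k(u,v)=\frac1\mu\sum\lambda_ij(u_i)-\frac1\eta\sum\lambda_ij(v_i).\tag{8}$$
In Euclidean spaces, $\sum\lambda_ij(u_i)=\sum\lambda_ij(x+u_i)-j(x)$, so this kernel gives the average of [9].

A kernel is *admissible* if both of its parents are finite, that is, if $\kappa$ and $\kappa^*$ are finite. An admissible kernel is itself finite, because
$$-\kappa^*(0,v)\le k(u,v)\le\kappa(u,0).\tag{9}$$
The kernel (8) is admissible. In the standard setting it remains so if the squares are replaced by other powers greater than $1$, or if a continuous bilinear form in $(u,v)$ is added.

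**Theorem 3.1** *In the standard setting, fix $r\ge2$, the weights, and a kernel $[k]$.*

*(a) The proximal average is well-defined up to closure for every $\mathbf h$ if and only if $[k]$ is admissible and at least one of $X,Y$ is reflexive.*

*(b) It is well-defined for every $\mathbf h$ if and only if $[k]$ is admissible and both $X$ and $Y$ are reflexive.*

To describe the parents, put $\varphi(u,s)=\kappa(u,-s)$, so that $\varphi^\circ(t,v)=\kappa^*(-t,v)$. For an admissible kernel, let
$$A=\mathcal P_\varphi(\mathbf f)\ \text{ on }Z,\qquad B=\mathcal P_{\varphi^\circ}(\mathbf f^*)\ \text{ on }W.\tag{10}$$
Thus $A$ is the average of the convex parents, and $-B$ is the average of the concave parents.

Let $\overline K$ and $\underline K$ be (6) formed with the greatest and with the least representatives, respectively. Let
$$\overline H(x,y)=\inf_{u\in U(x)}\operatorname{cl}_y\sup_v\overline K(x,y;u,v),\qquad \underline H(x,y)=\sup_{v\in V(y)}\operatorname{cl}_x\inf_u\underline K(x,y;u,v).\tag{11}$$
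For all choices of representatives,
$$\underline H\le H^-\le H^+\le\overline H.\tag{12}$$

**Theorem 3.2** *Let $(X,X')$, $(Y,Y')$ be any pairs and let $[k]$ be admissible.*

*(a) The saddle functions $\operatorname{cl}_x\overline H$ and $\operatorname{cl}_y\underline H$ are proper and closed. The class of the first, called the upper average, has parents $\operatorname{cl}A$ and $-A^*$. The class of the second, called the lower average, has parents $B^*$ and $-\operatorname{cl}B$.*

*(b) One has $B^*\le\operatorname{cl}A$. The least $\Delta\in[0,\infty]$ with $\operatorname{cl}A\le B^*+\Delta$ is*
$$\Delta=\sup\Big\{\sum\lambda_i\gamma_{f_i}(z+d_i,w+e_i)+\gamma_\varphi(d,-e)\Big\},\tag{13}$$
*where the supremum is over $z\in Z$, $w\in W$, $d\in(W^*)_0$, $e\in(Z^*)_0$. In particular,*
$$\Delta\le\sum\lambda_i\operatorname{def}f_i+\operatorname{def}\varphi .$$

*(c) If $\Delta=0$, which is the case whenever $X$ or $Y$ is reflexive, then the proximal average is well-defined up to closure, with parents $\operatorname{cl}A$ and $-\operatorname{cl}B$. If both spaces are reflexive, it is well-defined, with parents $A$ and $-B$.*

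*(d) If $\varphi$ and all the $f_i$ have defect zero, then so does $[\mathcal P_k^{\cup\cap}(\mathbf h)]$.*

Let $[k^\circ]$ be the kernel on $X_0'\times Y_0'$ with convex parent $\varphi^\circ$; equivalently, $k^\circ(t,s)=k^*(-t,-s)$. It is admissible whenever $[k]$ is.

**Corollary 3.3** *Let $[k]$ be admissible. The saddle conjugates of the upper and lower averages of $\mathbf h$ with kernel $[k]$ are, respectively, the lower and upper averages of $\mathbf h^*$ with kernel $[k^\circ]$. If $\Delta=0$, in particular if $X$ or $Y$ is reflexive, then $[\mathcal P_k^{\cup\cap}(\mathbf h)]$ and $[\mathcal P_{k^\circ}^{\cup\cap}(\mathbf h^*)]$ are well-defined up to closure and are saddle conjugates of each other.*

**Proof.** Let $J$ change the sign of the second component. Passing to $\mathbf h^*$ and $[k^\circ]$ replaces $f_i$ by $f_i^*\circ J$ and $\varphi$ by $\varphi^\circ\circ J$. It therefore replaces $A$ by $B\circ J$ and $B$ by $A\circ J$. By Theorem 3.2(a), the new lower and upper averages have convex parents $A^*\circ J$ and $B^{**}\circ J$. These are the convex parents of the conjugates of the original upper and lower averages. If $\Delta=0$, the two coincide, and Theorem 3.2(c) applies on both sides. □

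In Hilbert spaces, if $k$ is given by (8), then $k^\circ$ is the quadratic kernel with parameters $\mu^{-1},\eta^{-1}$. So the statements above contain [9, Theorems 3.2, 3.3 and Corollary 3.4].

The next result shows that the bound by the defect is sharp. Its qualitative part is closely related to [13, Theorem 1.1].

**Theorem 3.4** *In the standard setting, let $k$ be the quadratic kernel and fix $[h_1]$. The supremum of $\Delta$ over all continuous linear $h_2,\dots,h_r$ equals $\lambda_1\operatorname{def}f_1$. All of these averages are well-defined up to closure if and only if $\operatorname{def}f_1=0$.*

Consider families of classes that contain the continuous linear functions and on which the quadratic average is always well-defined up to closure. By Theorems 3.2 and 3.4, the classes of defect zero form the largest such family, and it is stable under averaging.

**Theorem 3.5** *In the standard setting, suppose that neither $X$ nor $Y$ is reflexive.*

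*(a) There is a proper and closed saddle function $h$, with $\partial h(x,y)=\emptyset$ for all $(x,y)$, that has the following property. For every $r\ge2$, all weights, and every admissible kernel, the collection $([h],0,\dots,0)$ satisfies*
$$-\infty<H^-(x,y)<H^+(x,y)<\infty\qquad\text{for all }(x,y)\in X\times Y.$$

*(b) For every admissible kernel there is a Lipschitz saddle function $h_1$ such that $([h_1],0,\dots,0)$ satisfies $H^-(0,0)<H^+(0,0)$.*

*In both cases, the proximal average is not well-defined up to closure.*

Together with [19], part (a) shows that the monotone operators of all proper and closed saddle functions on $X\times Y$ are maximal if and only if $X$ or $Y$ is reflexive.

For an example in which the gap can be computed, take $X=Y=\ell^1$, $r=2$, equal weights, and the kernel (8) with $\mu=\eta=1$. With $\sigma(x)=\sum_mx_m$, let
$$h_1(x,y)=\sum_{m,n}\operatorname{sign}(n-m)\,x_my_n,\qquad h_2(x,y)=\sigma(x)-\sigma(y).$$
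Here $h_1(x,y)=\langle Tx,y\rangle$, where $T:\ell^1\to\ell^\infty$ is, up to sign, Gossez's operator [10]. Write $u=(a,-a)$ and $v=(b,-b)$. Maximizing over $b$ gives
$$H^+(0,0)=\inf_{a\in\ell^1}\Big\{\tfrac12\|a\|_1^2-\tfrac12\sigma(a)+\tfrac18\|Ta+\mathbf 1\|_\infty^2\Big\}.$$
The entries of $Ta$ converge to $s=\sigma(a)$. Hence the expression in braces is at least $\frac12s^2-\frac12s+\frac18(s+1)^2\ge\frac1{10}$, with equality at $a=(\frac15,0,0,\dots)$. Exchanging $a$ and $b$ changes the sign of $K(0,0;u,v)$. Therefore
$$H^+(0,0)=\tfrac1{10},\qquad H^-(0,0)=-\tfrac1{10}.$$

### 3.2 A key proposition

As in [9, Proposition 3.5], the extreme functions are identified as partial conjugates of the averaged parents. The minimax theorem used there is replaced by Lemma 2.1, applied in one variable at a time.

**Proposition 3.6** *If $[k]$ is admissible, then for all $(x,y)$,*
$$\overline H(x,y)=\inf_{q\in Y'}\{A(x,q)-\langle q,y\rangle\},\qquad \underline H(x,y)=\sup_{p\in X'}\{\langle p,x\rangle-B(p,y)\}.\tag{14}$$

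**Proof.** Fix $x$ and $u\in U(x)$. Let $\psi_i=-\overline h_i(x+u_i,\cdot)$ and $\beta=-\overline k(u,\cdot)$. By (4), $\psi_i\in\Gamma(Y)$ with $\psi_i^*=f_i(x+u_i,\cdot)$, and $\beta\in\Gamma(Y_0)$ with $\beta^\circ=\varphi(u,\cdot)$. Both $\beta$ and $\beta^*$ are finite. Since $\sup_v\overline K(x,y;u,v)=-\mathcal P_\beta(\boldsymbol\psi)(y)$, Lemma 2.1 gives
$$\operatorname{cl}_y\sup_v\overline K(x,y;u,v)=\inf_{q\in Y',\,s\in Y_0'}\Big\{\sum\lambda_if_i(x+u_i,q+s_i)+\varphi(u,s)-\langle q,y\rangle\Big\}.\tag{15}$$
As $C_0=X_0$, the right side is $\infty$ for $u\in X_0\setminus U(x)$. Taking the infimum over $u$ proves the first formula.

For the second, fix $y$ and $v\in V(y)$, and take $\psi_i=\underline h_i(\cdot,y+v_i)$ and $\beta=\underline k(\cdot,v)$. Now $\psi_i^*=f_i^*(\cdot,y+v_i)$, $\beta^\circ=\varphi^\circ(\cdot,v)$, and $\inf_u\underline K(x,y;u,v)=\mathcal P_\beta(\boldsymbol\psi)(x)$. Apply Lemma 2.1 and take the supremum over $v$. □

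For the negative results we need a situation in which closures change nothing. For $c\in X$ or $c\in Y$, let
$$\iota(c)=(c,\,-\lambda_1c/\lambda_2,\,0,\dots,0).$$
This tuple has mean zero and first entry $c$.

**Lemma 3.7** *In the standard setting, let $[k]$ be admissible and let $h_i(x,y)=\langle p_i,x\rangle-\langle q_i,y\rangle$ for $i\ge2$. Then $H^+=\overline H$ and $H^-=\underline H$ for all representatives, and these functions are finite and separately continuous. Consequently, the proximal average is well-defined up to closure if and only if $H^+=H^-$.*

**Proof.** By (9), the convex function $\overline k(\cdot,v)$ has a continuous majorant, so it is continuous. Hence $\underline k=\overline k$, and $k$ is separately continuous. Fix $(x_1,q_1)\in\operatorname{dom}f_1$ and $y_1\in D_1$.

For $u\in U(x)$, let $\theta(y)=\sup_vK(x,y;u,v)$. The function $\overline h_1(x+u_1,\cdot)$ is the norm upper semicontinuous hull of $h_1(x+u_1,\cdot)$. The other terms of $K$ are continuous in $v$, and $v_1$ can be moved by $c$ by adding $\iota(c)$ to $v$. So $\theta$ does not depend on the representative $h_1$.

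The function $\theta$ is concave, and by (15) it has a continuous affine majorant. It also has the finite and continuous minorant $y\mapsto K(x,y;u,\iota(y_1-y))$. Thus $\theta$ is continuous, which gives $H^+=\overline H$. By symmetry, $H^-=\underline H$.

Let $\bar q=\sum\lambda_iq_i$. In the infimum defining $A(x,\bar q)$, choose $u=\iota(x_1-x)$ and $s_i=q_i-\bar q$. This bounds $A(\cdot,\bar q)$ above by a finite continuous function. By (14), the same is true of $\overline H(\cdot,y)$. Symmetrically, $\underline H(x,\cdot)$ has a finite continuous minorant. By (12), both $\overline H$ and $\underline H$ are finite, and so $\overline H(\cdot,y)$ and $\underline H(x,\cdot)$ are continuous. In the remaining variable, each is finite and closed by (14), hence continuous.

Finally, finite and separately continuous saddle functions equal their closures and are alone in their classes. This gives the last claim. □

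### 3.3 Proof of Theorems 3.2 and 3.4

**Proof of Theorem 3.2.** For mean-zero tuples $d,e$ one has $\sum\lambda_i\langle z+d_i,w+e_i\rangle=\langle z,w\rangle+\langle d,e\rangle$. So, for $z\in Z$, $w\in W$, $d\in Z_0$ and $e\in W_0$,
$$\begin{aligned}&\sum\lambda_if_i(z+d_i)+\varphi(d)+\sum\lambda_if_i^*(w+e_i)+\varphi^\circ(e)-\langle z,w\rangle\\&\quad=\sum\lambda_i\big[f_i(z+d_i)+f_i^*(w+e_i)-\langle z+d_i,w+e_i\rangle\big]+\big[\varphi(d)+\varphi^*(-e)+\langle d,e\rangle\big].\end{aligned}\tag{16}$$
Every bracket is nonnegative. Hence $A(z)+B(w)\ge\langle z,w\rangle$, and $B^*\le\operatorname{cl}A\le A$. Neither $A$ nor $B$ is identically $\infty$, because $\varphi$ and $\varphi^\circ$ are finite. It follows that $B^*$ and $\operatorname{cl}A$ belong to $\Gamma(Z)$.

(a) By (14), the conjugate of $\overline H(\cdot,y)$ is $A^*(\cdot,y)$, and the convex parent of $\underline H$ is $B^*$. Therefore
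$$\operatorname{cl}_x\overline H(x,y)=\sup_p\{\langle p,x\rangle-A^*(p,y)\},\qquad \operatorname{cl}_y\underline H(x,y)=\inf_q\{B^*(x,q)-\langle q,y\rangle\}.$$
By (4), the first is the least element of the class with convex parent $\operatorname{cl}A$. The second is the greatest element of the class with convex parent $B^*$.

(b) Apply (2) to $A$ on $Z$ and to $B$ on $W$, noting that $(\varphi^\circ)^\sharp(-d)=(\varphi^*)^\sharp(d)$. For $\zeta\in W^*$ and $\omega\in Z^*$, this gives
$$\langle\zeta,\omega\rangle-A^\sharp(\omega)-B^\sharp(\zeta)=\sup_{d\in(W^*)_0,\ e\in(Z^*)_0}\Big\{\sum\lambda_i\gamma_{f_i}(\zeta+d_i,\omega+e_i)+\gamma_\varphi(d,-e)\Big\}.\tag{17}$$
For a constant $c$, the inequality $\operatorname{cl}A\le B^*+c$ means that $\langle z,w\rangle-A^*(w)-B^*(z)\le c$ on $Z\times W$. Taking the supremum of (17) over $Z\times W$ thus proves (13).

(c) If $X$ or $Y$ is reflexive, then all the defects vanish, and so $\Delta=0$. Suppose that $\Delta=0$. The upper and lower averages are then one class, with extreme elements $\underline P=\operatorname{cl}_x\overline H$ and $\overline P=\operatorname{cl}_y\underline H$. By (14), $\underline H$ is closed in $x$ and $\overline H$ is closed in $y$. For any function $H$ of the form (7), it follows from (12) that
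$$\underline H\le\operatorname{cl}_xH\le\underline P,\qquad \overline P\le\operatorname{cl}_yH\le\overline H.$$
Apply $\operatorname{cl}_y$ to the first chain and $\operatorname{cl}_x$ to the second. The result is $\operatorname{cl}_y\operatorname{cl}_xH=\overline P$ and $\operatorname{cl}_x\operatorname{cl}_yH=\underline P$, as required.

If both spaces are reflexive, then $W=Z^*$ and $Z=W^*$, so (2) gives $A^*=B$ and $B^*=A$. By (14), $\underline H$ and $\overline H$ are the extreme elements of the class with parents $A$ and $-B$. By (12), that class contains all the functions $H^\pm$.

(d) Let $F=\operatorname{cl}A=B^*$. Since $F\le A$ and $F^*\le B$, one has $F^\sharp\ge A^\sharp$ and $(F^*)^\sharp\ge B^\sharp$. Thus $\gamma_F$ is bounded above by (17), which is at most $0$. □

**Proof of Theorem 3.4.** Write (8) as $k(u,v)=a(u)-b(v)$. The functions $a,b$ are even, and $\varphi(u,s)=a(u)+b^*(s)$. The function $h_i(x,y)=\langle p_i,x\rangle-\langle q_i,y\rangle$ has convex parent $f_i(x,q)=\langle p_i,x\rangle+\delta_{\{q_i\}}(q)$. By case (ii) of Section 2.2, $\varphi$ and these $f_i$ have defect zero. So $\Delta\le\lambda_1\operatorname{def}f_1$. A direct computation also gives
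$$\gamma_{f_i}\big((\xi,q_i),(p_i,\upsilon)\big)=0\qquad\text{for all }\xi\in X^{**},\ \upsilon\in Y^{**},\ i\ge2.$$

For the reverse inequality, fix $\varepsilon>0$, $\zeta=(\xi,q_1)\in W^*$ and $\omega=(p_1,\upsilon)\in Z^*$. Choose $u\in(X^{**})_0$ and $v\in(Y^{**})_0$ with $u_1=\xi$ and $v_1=\upsilon$. For $t\in(X^*)_0$ and $s\in(Y^*)_0$,
$$\gamma_\varphi\big((u,s),-(t,v)\big)=\big[-\langle u,t\rangle-a^*(t)-(a^*)^\sharp(u)\big]+\big[-\langle v,s\rangle-b^*(s)-(b^*)^\sharp(v)\big].$$
The functions $a^*,b^*$ are even and grow quadratically, so $(a^*)^\sharp$ and $(b^*)^\sharp$ are finite. The two brackets therefore have supremum $0$ over $t$ and over $s$, respectively. Choose $t,s$ so that their sum is at least $-\varepsilon$.

Put $p=p_1-t_1$ and $q=q_1-s_1$. For $i\ge2$, define $h_i$ by $p_i=p+t_i$ and $q_i=q+s_i$. Using $z=(0,q)$, $w=(p,0)$, $d=(u,s)$ and $e=(t,v)$ in (13) gives
$$\Delta\ge\lambda_1\gamma_{f_1}(\zeta,\omega)-\varepsilon.$$
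This proves the first claim.

By Lemma 3.7, the upper and lower averages are $\{H^+\}$ and $\{H^-\}$, and the average is well-defined up to closure exactly when they coincide. That happens exactly when $\Delta=0$, which proves the second claim. □

### 3.4 Proof of Theorems 3.5 and 3.1

We work in the standard setting and use two theorems of James; see [12]. In a nonreflexive Banach space, some continuous linear functional does not attain its norm. Moreover, there are sequences $(x_n)$ and $(p_m)$, in the unit balls of the space and of its dual, with $\langle p_m,x_n\rangle=\frac12$ for $m\le n$ and $\langle p_m,x_n\rangle=0$ for $m>n$.

Suppose that neither $X$ nor $Y$ is reflexive. Apply the second theorem in both spaces, double the functionals, and shift their index in $X^*$. This gives sequences $(x_n)$, $(y_m)$ in the unit balls of $X$, $Y$, and bounded sequences $(p_m)$, $(q_n)$ in $X^*$, $Y^*$, with
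$$\langle p_m,x_n\rangle=\begin{cases}1,&m<n,\\0,&m\ge n,\end{cases}\qquad\qquad\langle q_n,y_m\rangle=\begin{cases}0,&m<n,\\1,&m\ge n.\end{cases}\tag{18}$$
A weak\* cluster point of $(p_m)$ vanishes at every $x_n$, so subtracting it from each $p_m$ preserves (18). The same holds for $(q_n)$. We may thus assume that $0$ is a weak\* cluster point of both sequences. Then
$$\inf_m\langle p_m,x\rangle\le0\le\sup_n\langle q_n,y\rangle\qquad\text{for all }x\in X,\ y\in Y.\tag{19}$$

**Lemma 3.8** *If neither $X$ nor $Y$ is reflexive, there is $f\in\Gamma(Z)$ such that, for every integer $R\ge1$,*
$$f(x,q)+f^*(p,y)-\langle p,x\rangle-\langle q,y\rangle\ge2^{-2R-1}\tag{20}$$
*for all $x\in X$, $y\in Y$ and all $p,q$ with $\|p\|,\|q\|\le R$.*

**Proof.** On $W$, define
$$c_l(p,y)=2^{-l}+\sup_n\big\{4^{-l}\langle p,x_n\rangle+\langle q_n,y\rangle\big\},\qquad G=\sum_{l=1}^\infty\max\{c_l,0\}.$$
Each summand is nonnegative, convex, and lsc for the weak topology induced by $Z$. Also $G(0)=1$. Hence $G\in\Gamma(W)$. Let $f=G^*$, so that $f^*=G$.

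Let $z=(x,q)$ and $w=(p,y)$ satisfy $\|p\|,\|q\|\le R$. We may assume that $G(w)<\infty$. Put $\tau=2^{-2R-1}$. By (19) and the inequality $2R\le2^R$,
$$c_l(w)\ge2^{-l}-4^{-l}R\ge2^{-l-1}\ge\tau\qquad\text{for }l=R,\dots,2R.$$

Let $w_m=(4^{2R}p_m,y_m)$. By (18), the number $\langle(4^{-l}x_n,q_n),w_m\rangle$ equals $4^{2R-l}$ or $1$. It is always positive, and it is at least $1$ when $l\le2R$. So replacing $w$ by $w-\tau w_m$ increases no $c_l$, and it lowers each of $c_R,\dots,c_{2R}$ by at least $\tau$. Thus
$$G(w-\tau w_m)\le G(w)-(R+1)\tau .$$
Since $\langle q,y_m\rangle\le R$, it follows that for every $m$,
$$f(z)\ge\langle z,w-\tau w_m\rangle-G(w-\tau w_m)\ge\langle z,w\rangle-G(w)+\tau-\tau4^{2R}\langle p_m,x\rangle .$$
Taking the supremum over $m$ and using (19) proves (20). □

**Proof of Theorem 3.5.** (a) Let $[h]$ be the class whose convex parent is the function $f$ of Lemma 3.8. A subgradient of $h$ would make the left side of (20) vanish. So $\partial h$ is empty everywhere.

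Fix the weights, an admissible kernel, and $(x,y)$. For $i\ge2$, one has $f_i(x,q)=\delta_{\{0\}}(q)$ and $f_i^*(p,y)=\delta_{\{0\}}(p)$. By Proposition 3.6 and Lemma 3.7, the finite numbers $H^+(x,y)$ and $-H^-(x,y)$ are the infima of
$$\begin{aligned}\Phi(d)&=\lambda_1f(x+u_1,s_1-s_2)+\langle s_2,y\rangle+\varphi(d),\\ \Psi(e)&=\lambda_1f^*(t_1-t_2,y+v_1)+\langle t_2,x\rangle+\varphi^\circ(e),\end{aligned}$$
respectively. The first is taken over $d=(u,s)\in Z_0$ with $s_2=\dots=s_r$, and the second over $e=(t,v)\in W_0$ with $t_2=\dots=t_r$.

The function $f$ has an affine minorant with slope in $W$. Hence $\Phi(d)\ge\varphi(d)-\langle d,\bar e\rangle-c$ for some $\bar e\in W_0$ and $c\in\mathbb R$. Since $\varphi^*$ is continuous, it is bounded on a ball around $\bar e$. This gives $\varphi(d)-\langle d,\bar e\rangle\ge\rho\|d\|-c'$ for some $\rho>0$ and $c'\in\mathbb R$. So minimizing sequences for $\Phi$ are bounded. By the same argument, so are those for $\Psi$.

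Choose such sequences, and an integer $R\ge1$ that bounds $\|s_1-s_2\|$ and $\|t_1-t_2\|$ along them. The sum $\Phi(d)+\Psi(e)$ is the left side of (16) for $z=(x,-s_2)$ and $w=(-t_2,y)$. On the right side of (16), the bracket with $i=1$ is bounded below by (20), and the other brackets are nonnegative. Passing to the limit gives
$$H^+(x,y)-H^-(x,y)\ge\lambda_12^{-2R-1}>0 .$$

(b) Let $L=\sup_n\|q_n\|$ and
$$h_0(x,y)=\inf_{\|q\|\le L}\Big\{\sup_m\big[1-\langle p_m,x\rangle-\langle q,y_m\rangle\big]-\langle q,y\rangle\Big\}.$$
This is a Lipschitz saddle function. Choosing $q=q_n$ and using (18) gives $h_0(x_n,y)\le-\langle q_n,y\rangle$. Keeping only the $m$-th term of the supremum gives $h_0(x,-y_m)\ge1-\langle p_m,x\rangle$. By (19), for all $x$ and $y$,
$$\inf_nh_0(x_n,y)\le0,\qquad\sup_mh_0(x,-y_m)\ge1 .$$

By continuity, there are $\rho>0$ and $c\ge0$ such that $\kappa(\iota(\rho x_n),0)\le c$ and $\kappa^*(0,\iota(-\rho y_m))\le c$ for all $m,n$. Let $h_1(x,y)=Mh_0(x/\rho,y/\rho)$, where $\lambda_1M>2c$. Use $u=\iota(\rho x_n)$ in the inner infimum of (7), and $v=\iota(-\rho y_m)$ in the inner supremum. By (9),
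$$H^-(0,0)\le c<\lambda_1M-c\le H^+(0,0).$$

The final assertion of the theorem follows from Lemma 3.7. □

**Proof of Theorem 3.1.** Sufficiency in both parts is Theorem 3.2(c).

We show that admissibility is necessary in both parts. Suppose that $\varphi(\bar u,\bar s)=\infty$ for some $(\bar u,\bar s)\in Z_0$. Let $h_i(x,y)=\delta_{\{\bar u_i\}}(x)-\langle\bar s_i,y\rangle$, whose convex parent is the indicator of the point $(\bar u_i,\bar s_i)$. Then $U(x)$ is empty for $x\ne0$, and $U(0)\subset\{\bar u\}$. Moreover,
$$\sup_vK(0,y;\bar u,v)=\sup_v\{k(\bar u,v)-\langle\bar s,v\rangle\}=\varphi(\bar u,\bar s)=\infty .$$
So $H^+$ and its closures are identically $\infty$, and are not proper. If instead $\varphi^\circ(\bar t,\bar v)=\infty$ for some $(\bar t,\bar v)\in W_0$, the functions $h_i(x,y)=\langle\bar t_i,x\rangle-\delta_{\{\bar v_i\}}(y)$ give $H^-\equiv-\infty$ in the same way. Together with Theorem 3.5, this proves (a).

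For (b), it remains to treat an admissible kernel when one of the spaces is not reflexive. By symmetry, let that space be $X$. Take $p\in X^*$ of norm one that does not attain its norm. For $\rho>0$, let
$$S_1=\{x\mid\|x\|\le\rho\},\qquad S_2=\{x\mid\|x\|\le2\rho,\ \langle p,x\rangle=-\rho\},$$
and let $S_i=\{0\}$ for $i>2$. These sets are nonempty, closed and convex. The point $0$ lies in the closure of $S_1+S_2$, but not in $S_1+S_2$.

For $h_i(x,y)=\delta_{S_i}(\lambda_ix)$ one has
$$H^+(x,y)=\inf_{u\in U(x)}\kappa(u,0).$$
Here $U(x)\ne\emptyset$ exactly when $x\in S_1+S_2$, and the elements of $U(x)$ have norm at most a fixed multiple of $\rho$. For small $\rho$, the continuity of $\kappa$ shows that $H^+$ is bounded for $x\in S_1+S_2$, whereas $H^+(0,y)=\infty$. Since $H^+$ does not depend on $y$, its convex parent at $(x,0)$ equals $H^+(x,y)$. That parent is not lsc at the origin. So $H^+$ is not closed, and the average is not well-defined. □
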